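# THE PARALLEL COST OF INEQUALITY CONSTRAINTS IN CONVEX QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

An equality constrained strictly convex quadratic program is solved by one system of linear equations, whatever its condition number. With nonnegativity constraints and a Hessian of condition number $\kappa$, the standard dimension-free bound for relative error $\varepsilon$ is about $\sqrt\kappa\log(1/\varepsilon)$ iterations. It is shown that every Boolean circuit of that depth, up to polylogarithmic factors, is evaluated by such a program of quasipolynomial size. Consequently, among parallel methods with quasipolynomial work whose time depends only polylogarithmically on the problem size, the exponent of this bound can be lowered if and only if the depth of every circuit can be lowered in the same way. Under the assumption that some polynomial-time problem needs polynomial depth on circuits of quasipolynomial size, the exponent is therefore optimal, even with randomization and unlimited preprocessing of the matrix. Corresponding results are given for strongly monotone linear complementarity problems, for least distance programs, and for a single minimization of the augmented Lagrangian, where the penalty parameter takes the place of $\kappa$.

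---

Among the simplest nonlinear programs with inequality constraints is

$$\underset{u}{\text{minimize}}\ \ \tfrac12u^\top Qu+q^\top u\qquad\text{subject to}\quad u\ge0 \tag{1}$$

where $Q$ is symmetric with eigenvalues in $[k^{-2},1]$ and $k$ is a positive integer. Thus $\kappa=k^2$ bounds the condition number. The Karush-Kuhn-Tucker conditions of (1) are the case $M=Q$ of the linear complementarity problem

$$u\ge0,\qquad Mu+q\ge0,\qquad u^\top(Mu+q)=0. \tag{2}$$

As a problem in its own right, (2) will be posed for possibly nonsymmetric $M$ with $\|M\|\le1$ and $u^\top Mu\ge\|u\|^2/k$ for all $u$. Norms are Euclidean and logarithms are binary. Our third problem is the least distance program

$$\underset{x}{\text{minimize}}\ \ \tfrac12\|x\|^2\qquad\text{subject to}\quad Ax\le b \tag{3}$$

where $AA^\top$ has its eigenvalues in $[k^{-2},1]$. The fourth is the unconstrained problem

$$\underset{x}{\text{minimize}}\ \ \tfrac12\|x\|^2+\tfrac\alpha2\|(Ax-b)_+\|^2,\qquad\alpha=k^2, \tag{4}$$

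with $A$ as in (3). Up to a shift of $b$ by the current multiplier, (4) is one step of the augmented Lagrangian method for (3). That step multiplies the multiplier error by at most $1/(1+\alpha/k^2)$ [22], so $\alpha=k^2$ is just enough to guarantee that the error is halved. Each of the four problems has a unique solution.

With equalities in place of inequalities, each problem collapses to one linear system, however large $k$ is. In 1975 Mangasarian [17] started from the premise that inequalities make a problem inherently different. He showed how to rewrite the optimality conditions as a square system of equations, and how to make multiplier methods for them converge at an arbitrarily fast linear rate by raising $\alpha$. This leaves the question of what the resulting equations cost. Can a good reformulation, together with exact linear algebra, make ill-conditioning as harmless for inequalities as it is for equalities?

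Two kinds of lower bounds bear on this question. The first, due to Nemirovski and Yudin [19], limits the algorithm to an oracle. It shows that the rate $k\log(1/\varepsilon)$ of Nesterov's method is optimal among gradient methods [20], and there are parallel versions for nonsmooth functions [18,5]. But the bound $k\log(1/\varepsilon)$ for gradient methods holds already for linear equations [23], where a method that can invert the matrix escapes it.

The second kind allows the algorithm to see all the data. In 1979 Dobkin, Lipton and Reiss [8] showed that linear programming is hard for P. Encodings that proceed gate by gate can lose a constant factor of accuracy in each layer of a circuit, so they account for the factor $\log(1/\varepsilon)$ but not for the factor $k$. In 1997 Feige and Kilian [10], and in 2016 Kalai, Raz and Regev [13], used algebraic proof systems to obtain robust hardness results for games and for linear programs. The latter authors allow the polyhedron to be preprocessed. These are the closest results known to us. They do not control a Euclidean condition number or determine its exponent. The hardness theorem of Fearnley, Goldberg, Hollender and Savani [9] concerns nonconvex programs.

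We shall use the following measure of cost. Circuits are Boolean, with gates of at most two inputs. The size of a circuit counts its inputs and gates, and its depth is its parallel running time. We write $\operatorname{polylog}s$ for $(\log s)^{O(1)}$, and call $2^{\operatorname{polylog}s}$ quasipolynomial.

**1 DEFINITION**

An *$\ell$-bit solution* of a problem with rational data and solution $\bar z$ is a rational vector $z$ with $\|z-\bar z\|\le2^{-\ell}\|\bar z\|$. Let $s$ be $k+\ell$ plus the binary length of the data. The problem is *solved in $R(k,\ell)$ rounds* if, for each $k$, $\ell$ and $s$, some circuit of size $2^{\operatorname{polylog}s}$ and depth $R(k,\ell)\operatorname{polylog}s$ maps the data to an $\ell$-bit solution.

One round suffices to multiply or invert rational matrices of polynomial length exactly [7,4], to sort, or to do polynomially many such things at once. Any iterative method is covered whose iterations consist of a bounded number of such operations on numbers of polynomial length. It may be of Newton, interior point or active set type, and it may use any reformulation and inspect the data in any way.

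Our results can now be summarized as follows.

(a) Each of (1)–(4) is solved in $k\ell$ rounds. This is classical (Theorem 3).

(b) Every circuit of size $W$ and depth up to a constant times $k\ell/(\log W\log^6k)$ is evaluated by an $\ell$-bit solution of an instance of quasipolynomial size (Theorem 10).

(c) Any one of (1)–(4) is solved in $(k\ell)^{1-c}$ rounds for some $c>0$ if and only if all circuits admit a polynomial reduction of depth at quasipolynomial cost in size (Theorem 11).

(d) If some polynomial-time problem needs polynomial depth on circuits of quasipolynomial size, then no such $c$ exists (Theorem 13).

The method that attains (a) comes from the simplest of Mangasarian's equations. For $\gamma>0$ and $w=Mu+q$, the conditions (2) are equivalent to $w+\gamma u=|w-\gamma u|$ [17, Lemma 3]. Successive substitution in the variable $z=w+\gamma u$ gives the modulus method [3], which is a case of Peaceman-Rachford splitting [14].

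**2 ALGORITHM**

Start with $z^0=q$.

Step 1: $\ (M+\gamma I)u^i=z^i-q$

Step 2: $\ z^{i+1}=|(M-\gamma I)u^i+q|$

**3 THEOREM**

Each of the problems (1)–(4) is solved in $k\ell$ rounds.

**Proof**

Let $E=(M-\gamma I)(M+\gamma I)^{-1}$. For (1) take $M=Q$ and $\gamma=1/k$, which gives $\|E\|\le(k-1)/(k+1)$. For (2) take $\gamma=1$, which gives

$$\|(M-I)u\|^2=\|(M+I)u\|^2-4u^\top Mu\le(1-1/k)\|(M+I)u\|^2 .$$

In both cases the map $z^i\mapsto z^{i+1}$ is a contraction with factor at most $1-1/(2k)$.

If $q\ge0$ we return the solution $\bar u=0$. Otherwise $M\bar u\ge-q$ gives $\|\bar u\|\ge\|(-q)_+\|\ge2^{-O(s)}$. If each $z^i$ is rounded with error at most $\eta$, then

$$\|u^i-\bar u\|\le k\Big(2\big(1-\tfrac1{2k}\big)^i\|\bar u\|+2k\eta\Big).$$

Hence $O(k(\ell+\log k))$ iterations with $O(s)$ binary places suffice.

The solutions of (3) and (4) are $\bar x=-A^\top\bar u$, where $\bar u$ satisfies the conditions (2) with $q=b$ and, respectively,

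$$M=AA^\top\qquad\text{and}\qquad M=AA^\top+\alpha^{-1}I. \tag{5}$$

After the data are halved in the second case, both are of type (1). Since $\|u\|/k\le\|A^\top u\|\le\|u\|$, an additional $\lceil\log k\rceil$ bits of $\bar u$ suffice. Factors $\log k$ are absorbed in $\operatorname{polylog}s$. □

We turn to the converse. Fix $k\ge32$, let $F$ be the field of two elements, and put

$$\rho=\lceil\log(4k^2+1)\rceil .$$

The input of the circuit to be evaluated is denoted by $\xi$. The stages of the computation will be represented by nonnegative unit vectors, coupled by linear maps of bounded norm.

**4 DEFINITION**

A *word* is a map $a:V\to\Sigma$ from a finite set of positions to a finite set of letters. The map may depend on $\xi$, but $V$ and $\Sigma$ may not. The *space* of the word is $\mathbb R^{V\times\Sigma}$ with inner product $|V|^{-1}\sum_vu_v^\top\tilde u_v$, where $u_v\in\mathbb R^\Sigma$. Its *indicator* $\chi$ equals $1$ at the pairs $(v,a(v))$ and $0$ elsewhere, so that $\|\chi\|=1$.

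A *link* from $a:V\to\Sigma$ to $a':V'\to\Sigma'$ is a pair of rational linear maps $P,P'$, independent of $\xi$, from the spaces of $a$ and $a'$ into a common coordinate space. The inner product of the common space is the standard one divided by a positive integer. We require:

(a) $P\chi=P'\chi'$ for every $\xi$.

(b) $(P^*Pu)_v=K_vu_v$ and $(P'^*P'u')_{v'}=K'_{v'}u'_{v'}$, where the matrices $K_v$ and $K'_{v'}$ have unit diagonal and norm at most $4$.

(c) The off-diagonal entries of $K_v$ are at least $-1/k$, and those of $K'_{v'}$ are at most $1/k$.

Here $*$ denotes the adjoint. A *chain* is a sequence of words with a link from each to the next. Its *width* is the largest dimension of any of its spaces.

The two conditions in (c) point in opposite directions. A link may merge letters of the earlier word, but it must keep those of the later word apart. The following key lemma shows that nonnegativity constraints then force the solution to follow the chain exactly. The amplitudes decay geometrically, as in Nesterov's worst-case quadratic [20].

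**5 LEMMA**

Let $a_0,\dots,a_n$, $n\ge1$, be a chain with indicators $\chi_t$ and links $(P_t,P'_t)$. On the product of the spaces of the words define

$$(Gu)_t=\tfrac18(P_tu_t-P_t'u_{t+1}),\qquad t=0,\dots,n-1 .$$

Let $\sigma=1-16/k$, let $0\le\mu\le2k^{-2}$, and put $f_t=\sigma^t/(4k)$ for $t<n$ and $f_n=0$. Define $q=(q_0,\dots,q_n)$ by

$$q_0=-(\mu+f_0)\chi_0+(\mathbf 1-\chi_0),\qquad q_t=(f_{t-1}-f_t-\mu\sigma^t)\mathbf 1\quad(t\ge1), \tag{6}$$

where $\mathbf 1$ is a vector of ones. Put $\bar u=(\sigma^t\chi_t)_{t=0}^n$ and $w=(\mu I+G^*G)\bar u+q$.

Then $w$ is zero where $\bar u$ is positive, and positive where $\bar u$ is zero. Furthermore

$$\|G\|\le\tfrac12,\qquad\|G\bar u\|\le2\|\bar u\|/k. \tag{7}$$

**Proof**

By 4(b), all the $P_t$ and $P'_t$ have norm at most $2$, and $\|P_t\chi_t\|=1$. By 4(a),

$$(G\bar u)_t=\frac{2\sigma^t}{k}P_t\chi_t=\frac{2\sigma^t}{k}P'_t\chi_{t+1}.$$

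These facts give (7). They also give

$$w_t=\mu\sigma^t\chi_t+f_tP_t^*P_t\chi_t-f_{t-1}P_{t-1}'^*P'_{t-1}\chi_t+q_t,$$

where the second term is absent for $t=n$ and the third for $t=0$.

At a coordinate where $\chi_t=1$, both $P_t^*P_t\chi_t$ and $P_{t-1}'^*P'_{t-1}\chi_t$ equal $1$. Hence $w_t=0$ there by (6).

At any other coordinate we use 4(c). For $t=0$ the value of $w_t$ is at least $1-f_0/k>0$. For $t\ge1$ we have $f_{t-1}-f_t\ge4\sigma^{t-1}/k^2$, so the value is at least

$$f_{t-1}-f_t-\mu\sigma^t-\frac{f_t+f_{t-1}}k\ \ge\ \Big(4-2-\frac12\Big)\frac{\sigma^{t-1}}{k^2}>0.\qquad\square$$

Note that the data $G$ and $q$ involve $\xi$ only through the first word, whereas $\bar u$ displays the last word. It remains to build a short chain from the input of a circuit to its output. Two kinds of links suffice. The first applies a function to each letter.

**6 LEMMA**

Let $a:V\to F^m$ and $a':V'\to F^{m'}$ be words with

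$$a'(v')=\phi_{v'}\big(a(\tau(v'))\big),$$

where $\tau$ and the $\phi_{v'}$ do not depend on $\xi$, and $\tau$ maps $V'$ onto $V$ with fibers of equal size. Then there is a chain of at most $m+1$ links from $a$ to $a'$, of width at most $|V'|2^{m+m'}$. One link suffices if every $\phi_{v'}$ is at most two-to-one.

**Proof**

Suppose first that every $\phi_{v'}$ is at most two-to-one. Let $P'$ be the identity, and let $(Pu)(v',\beta')$ be the sum of $u(\tau(v'),\beta)$ over the letters $\beta$ with $\phi_{v'}(\beta)=\beta'$. Then $P\chi=\chi'$.

The matrix $K_v$ is the average, over $v'\in\tau^{-1}(v)$, of the matrices whose $(\beta,\tilde\beta)$ entry is $1$ if $\phi_{v'}(\beta)=\phi_{v'}(\tilde\beta)$ and $0$ otherwise. These are nonnegative, with unit diagonal and norm at most $2$. So $(P,P')$ is a link.

In general, use one link for the injective maps $\beta\mapsto(\phi_{v'}(\beta),\beta)$, and $m$ more links to delete the bits of $\beta$ one at a time. □

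The second kind of link recovers a long letter from many short ones. Algebraic proof systems do this by recovering a polynomial from its values. That device is too expensive here. Over a field of about $k$ elements there are about $k^3$ quadratics but only about $k^2$ pairs of a point and a value. The corresponding $K'$ has trace about $k^3$ and rank at most about $k^2$, so its norm is at least of order $k$. We shall instead recover a matrix over $F$ from its compressions, one unit of rank at a time.

**7 LEMMA**

Let $r\ge\rho$, and suppose that either $p=r\le p'$ or $p=p'=r+1$. Let $\mathcal S$ and $\mathcal S'$ be the sets of matrices of rank $r$ in $F^{r\times p}$ and $F^{p'\times r}$, respectively. For any word $a':V'\to F^{p\times p'}$ there is a link to $a'$ from the word

$$a(v,S,S')=S\,a'(v)\,S',\qquad(v,S,S')\in V'\times\mathcal S\times\mathcal S'.$$

**Proof**

The common space has coordinates $(v,S,S',X)$, where $X\in F^{r\times r}$ is invertible, and its inner product is the average over these coordinates. Define

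$$(Pu)(v,S,S',X)=\sum_{Y\in F^{r\times r}}(-1)^{\operatorname{tr}(XY)}\,u\big((v,S,S'),Y\big),$$

$$(P'u')(v,S,S',X)=\sum_{Z\in F^{p\times p'}}(-1)^{\operatorname{tr}(S'XSZ)}\,u'(v,Z).$$

Condition 4(a) holds because $\operatorname{tr}(XSZS')=\operatorname{tr}(S'XSZ)$.

For uniformly chosen $S,S',X$, the matrix $\Xi=S'XS$ has rank $r$, and its distribution is invariant under multiplication by invertible matrices on either side. It is therefore uniform on the matrices of rank $r$ in $F^{p'\times p}$. Expanding $\|P'u'\|^2$ shows that

$$K'_v(Z,\tilde Z)=\psi(Z+\tilde Z),\qquad\psi(Z)=\mathbb E\,(-1)^{\operatorname{tr}(\Xi Z)} .$$

The matrices $K$ have the same form with $p=p'=r$, so it suffices to study $\psi$. Clearly $\psi(0)=1$.

Let $\pi$ be the proportion of matrices in $F^{p'\times p}$ that have rank $r$. If $p=r$, then $\pi\ge\prod_{i\ge1}(1-2^{-i})>1/4$. If $p=p'=r+1$, we count the matrices of rank $r$ by their kernels and find

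$$(2^p-1)\prod_{i=0}^{p-2}(2^p-2^i).$$

This is at least the number of invertible matrices, so again $\pi>1/4$.

The characters of the additive group $F^{p\times p'}$ are eigenvectors of $K'_v$, with eigenvalues $0$ or $1/\pi$. This proves 4(b).

By Parseval's identity, $\sum_Z\psi(Z)^2=1/\pi<4$. The function $\psi$ is unchanged when $Z$ is multiplied on the left by an invertible matrix. A nonzero $Z$ has at least $2^p-1$ such multiples, because a nonzero column can be carried to any nonzero vector. Hence

$$\psi(Z)^2\le\frac4{2^\rho-1}\le\frac1{k^2}\qquad\text{for }Z\ne0,$$

which proves 4(c). □

Let $\mathcal C$ be the set of matrices of rank $\rho$ in $F^{\rho\times2\rho}$. The two kinds of links combine as follows.

**8 LEMMA**

Let $a:V\to F^{2\rho\times m}$ be a word, with $m\ge2\rho$. There is a chain from the word $(v,C)\mapsto Ca(v)$ on $V\times\mathcal C$ to the word $a$, with $O(\rho m)$ links and width at most $|V|2^{O(\rho m+\rho^3)}$.

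**Proof**

Introduce full rank matrices $S_r,S'_r$ as additional position variables, as in Lemma 7, and put

$$a_{2\rho}=S_{2\rho}\,a\,S'_{2\rho},\qquad a_r=S_r\,a_{r+1}\,S'_r\quad(r=2\rho-1,\dots,\rho).$$

The letters of $a_r$ are $r\times r$ matrices. By Lemma 7, the sequence $a_\rho,a_{\rho+1},\dots,a_{2\rho},a$ is a chain. Moreover

$$a_\rho=(Ca)\,S'_{2\rho}\cdots S'_\rho,\qquad C=S_\rho\cdots S_{2\rho}.$$

Since $S_{2\rho}$ ranges over all invertible matrices, $C$ takes each value in $\mathcal C$ equally often. Lemma 6 therefore gives a chain from $Ca$ to $a_\rho$. The additional position variables and the letters consist of $O(\rho m+\rho^3)$ bits. □

We can now evaluate arbitrary linear forms in a long vector. Let $C=(C_1,\dots,C_D)\in\mathcal C^D$, and split each $C_j=[C_j^0\ \ C_j^1]$ into two square blocks. For $y:\{0,1\}^D\to F$ and a prefix $p\in\{0,1\}^j$, define

$$H_C(y;p)=\sum_{i_{j+1},\dots,i_D}y(p,i_{j+1},\dots,i_D)\;C_{j+1}^{i_{j+1}}\cdots C_D^{i_D}\ \in F^{\rho\times\rho}.$$

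For $j=D$ this is $y(p)I$, and for the empty prefix we write $H_C(y)$. The matrix $H_C(y;p)$ involves only $C_{j+1},\dots,C_D$, and for $j<D$

$$H_C(y;p)=C_{j+1}\begin{bmatrix}H_C(y;p0)\\ H_C(y;p1)\end{bmatrix}. \tag{8}$$

The next lemma is a matrix version of the sum-check procedure of Lund, Fortnow, Karloff and Nisan [16].

**9 LEMMA**

Let $y:\{0,1\}^D\to F$ depend on $\xi$. Let $g_{\omega,e}:\{0,1\}^D\to F$ be independent of $\xi$, where $\omega$ ranges over a finite set $\Omega$ and $e=1,\dots,m_0$, with $m_0\le2\rho^2$. There is a chain from the word $C\mapsto H_C(y)$ on $\mathcal C^D$ to the word

$$\omega\mapsto\Big(\sum_iy(i)\,g_{\omega,e}(i)\Big)_{e=1}^{m_0} \tag{9}$$

with $O(D\rho^6)$ links and width at most $|\Omega|2^{O(D\rho^2+\rho^6)}$.

**Proof**

For $j=0,\dots,D$, let $a_j$ be the word with positions $(\omega,C_{j+1},\dots,C_D,C'_{j+1},\dots,C'_D)$ and letters

$$\Big(\sum_{p\in\{0,1\}^j}H_C(y;p)\otimes H_{C'}(g_{\omega,e};p)\Big)_{e=1}^{m_0}.$$

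The matrices $H_{C'}(g_{\omega,e})$ do not depend on $\xi$, so Lemma 6 leads from $H_C(y)$ to $a_0$. The letters of $a_D$ are the sums in (9) multiplied by $I\otimes I$, so Lemma 6 also leads from $a_D$ to (9).

To pass from $a_j$ to $a_{j+1}$, let $U$ be the word with the same positions as $a_{j+1}$ whose letters consist of the blocks

$$U^{ii'}_e=\sum_{p\in\{0,1\}^j}H_C(y;pi)\otimes H_{C'}(g_{\omega,e};pi'),\qquad i,i'\in\{0,1\}.$$

Combine $i$ with the row index of the first factor, and $i'$ with the row index of the second. This gives two indices, each of range $2\rho$. By (8), $a_j$ is obtained from $U$ by multiplying by $C_{j+1}$ in the first index and by $C'_{j+1}$ in the second.

Apply Lemma 8 to the first index, treating $C'_{j+1}$ as part of the position and all other indices as one column index, so that $m=\rho^3m_0$. This removes $C_{j+1}$. Apply it again to the second index, with $m=2\rho^3m_0$. This removes $C'_{j+1}$ and leads to $U$. Finally $a_{j+1}=(U_e^{00}+U_e^{11})_e$ is reached by Lemma 6.

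All letters have $O(\rho^6)$ bits, each of the $D$ passages uses $O(\rho^6)$ links, and $|\mathcal C|\le2^{2\rho^2}$. The stated bounds follow. □

We are ready for the principal construction. The use of sum-checks to pass through a computation layer by layer is due to Fortnow and Lund [11] and to Goldwasser, Kalai and Rothblum [12].

**10 THEOREM**

(Evaluation of circuits) There is an absolute constant $c_0$ with the following property. Let $\Gamma$ be a circuit with one output, size $W\ge4$ and depth $T\ge1$. Let $k\ge32$ and $\ell\ge3$ satisfy

$$k\ell\ \ge\ c_0\,T\log W\,\log^6k. \tag{10}$$

Then each of the problems (1)–(4) has instances with parameter $k$, one for each input $\xi$, such that:

(a) The data have binary length at most $2^{c_0(\log W\log^2k+\log^6k)}$.

(b) The matrix does not depend on $\xi$. Each component of the data vector is one of two fixed rationals, and the choice is computed from $\xi$ in depth $O(\log W+\log k)$.

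(c) There are fixed sets $I_0,I_1$ of coordinates such that every $\ell$-bit solution $z$ satisfies $\|z_{I_{\Gamma(\xi)}}\|>\|z_{I_{1-\Gamma(\xi)}}\|$.

**Proof**

*The chain.* Let $d=\lceil\log(W+1)\rceil$ and $D=2d$. Define states $\xi_t:\{0,1\}^d\to F$ as follows. One coordinate is always $1$, the input coordinates always hold $\xi$, and unused coordinates are $0$. Each gate has a coordinate, which is initially $0$. The state $\xi_{t+1}$ arises from $\xi_t$ by evaluating all gates simultaneously. Then $\xi_T$ contains $\Gamma(\xi)$.

Every gate is a polynomial of degree at most two over $F$. Because of the constant coordinate, $\xi_{t+1}$ is a fixed linear function of $y_t=\xi_t\otimes\xi_t$. For $C\in\mathcal C^D$ we have

$$H_C(y_{t+1})=\Big(\sum_i\xi_{t+1}(i)\,C_1^{i_1}\cdots C_d^{i_d}\Big)\Big(\sum_i\xi_{t+1}(i)\,C_{d+1}^{i_1}\cdots C_{2d}^{i_d}\Big).$$

The $2\rho^2$ entries of the two factors are linear forms in $y_t$, with coefficients that depend only on $C$ and $\Gamma$. Lemma 9 with $\Omega=\mathcal C^D$ leads from the word $H_C(y_t)$ to the pair of factors, and Lemma 6 multiplies them. After $T$ such stages, Lemma 9 with a one-point set $\Omega$ leads to the word with one position and the letter $\Gamma(\xi)\in F$.

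This chain has $N=O(TD\rho^6)$ links and width $2^{O(D\rho^2+\rho^6)}$. For large $c_0$, (10) gives

$$N\le k\ell/96 . \tag{11}$$

Repeat the last word $k$ more times, using identity links, and apply Lemma 5 with $n=N+k$.

*Standard coordinates.* Every coordinate used so far has weight $1/m$ in the inner product, for some positive integer $m$. Replace it by $m$ coordinates, each equal to $1/m$ times its value. This defines rational isometric embeddings $J$ and $J'$ of the domain and target of $G$ into standard Euclidean spaces.

Replace $G,q,\bar u,w$ by $J'GJ^*,Jq,J\bar u,Jw$. Since $J^*J$ and $J'^*J'$ are identities and $J$ preserves signs, all conclusions of Lemma 5 remain true, now with $G^*=G^\top$. The coordinates of the last $k+1$ words have $m=1$ and are unchanged.

*The instances.* For (1), take $\mu=k^{-2}$ and $Q=k^{-2}I+G^\top G$. By Lemma 5 the solution is $\bar u$.

For (2), take $\mu=k^{-2}$, the data vector $(kq,0,0)$, and

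$$M=\frac1kI+\begin{bmatrix}0&G^\top&-G^\top\\-G&0&0\\G&0&0\end{bmatrix}.$$

The symmetric part of $M$ is $I/k$, and $\|M\|\le1/k+1/\sqrt2<1$. The vector $(\bar u,\,k(G\bar u)_+,\,k(-G\bar u)_+)$ has slack $(kw,\,(-G\bar u)_+,\,(G\bar u)_+)$, so it is the solution.

For (3) and (4), take $A=[G^\top\ \ k^{-1}I]$ and $b=q$, with $\mu=k^{-2}$ and $\mu=2k^{-2}$ respectively. By (5), the solution in both cases is $-(G\bar u,\ \bar u/k)$.

Statement (a) follows from the bounds on the length and width of the chain, since $T\le W$ and each entry of the data has length polynomial in $n$, $\log k$ and the logarithm of the width. For (b), the only dependence on $\xi$ is through $\chi_0$ in (6). A component of $\chi_0$ tests whether the $\rho^2$ entries of $H_C(y_0)$ have prescribed values, and each entry is a quadratic polynomial in $\xi$ over $F$.

*Reading the output.* By (7), in all four cases one block of an $\ell$-bit solution, multiplied by $1$ or $-k$, is a vector $u$ with

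$$\|u-\bar u\|\le\sqrt5\;2^{-\ell}\|\bar u\|.$$

Let $I_\beta$ consist of the coordinates of this block that belong to the letter $\beta$ in the last $k+1$ words. Then $\bar u$ vanishes on $I_{1-\Gamma(\xi)}$, while

$$\|\bar u_{I_{\Gamma(\xi)}}\|^2=\sum_{t=N}^{N+k}\sigma^{2t}\ \ge\ \sigma^{2N}(1-\sigma^{2k})\,\|\bar u\|^2 .$$

Since $16/k\le1/2$, we have $\sigma\ge2^{-32/k}$. Hence (11) gives $\sigma^N\ge2^{-\ell/3}\ge2^{2-\ell}$. Also $\sigma^{2k}\le e^{-32}$. The errors on the two disjoint sets $I_0$ and $I_1$ have norms that sum to at most $\sqrt2\,\|u-\bar u\|$. Therefore

$$\|u_{I_{\Gamma(\xi)}}\|-\|u_{I_{1-\Gamma(\xi)}}\|\ \ge\ \Big(4\sqrt{1-e^{-32}}-\sqrt{10}\Big)2^{-\ell}\|\bar u\|>0.\qquad\square$$

Theorems 3 and 10 match up to polylogarithmic factors. This yields an equivalence in the spirit of Condon's strict P-completeness [6]. Call a sequence of integer pairs $(k_N,\ell_N)$ a *schedule* if $k_N\ge32$, $\ell_N\ge3$ and $N\le k_N\ell_N=O(N)$. A schedule may keep the accuracy fixed, keep the condition number fixed, or let both grow.

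**11 THEOREM**

Fix one of the problems (1)–(4) and any schedule. The following are equivalent.

(a) For some $c>0$, the problem is solved for all $k$ and $\ell$ in $(k\ell)^{1-c}$ rounds.

(b) For some $c>0$, it is solved for the pairs of the schedule in $(k\ell)^{1-c}$ rounds, by circuits that may depend arbitrarily on the matrix, may use random bits, and succeed with probability at least $2/3$.

(c) For some $c>0$, every circuit of size $W$ and depth $T$ is equivalent to one of size $2^{\operatorname{polylog}W}$ and depth $T^{1-c}\operatorname{polylog}W$.

**Proof**

We may take $c<1$ throughout. Clearly (a) implies (b). Applying (c) to the circuits of Theorem 3 gives (a).

Assume (b). It suffices to treat each output of a circuit separately. Put $N=\lceil c_1T\log^7W\rceil$. Then $\log k_N=O(\log W+\log c_1)$, so $(k_N,\ell_N)$ satisfies (10) when the constant $c_1$ is large enough. The instances of Theorem 10 have $\log s=O(\log^6W)$.

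Compute the data vector from $\xi$, apply the circuit that (b) provides for the fixed matrix, and compare the two sums of squares in 10(c). The first and last operations have depth $\operatorname{polylog}W$. The result has quasipolynomial size and depth $T^{1-c}\operatorname{polylog}W$, and it is correct with probability at least $2/3$ on every input.

The majority of $O(W)$ independent copies errs with probability less than $2^{-W}$ on each input. Some fixed choice of the random bits is therefore correct on all inputs [1]. This proves (c). □

Statement 11(c) would hold if circuit evaluation were in NC. A disproof of 11(a) would thus separate P from NC, so a hypothesis is unavoidable at present. The following one asks only for some positive exponent.

**12 ASSUMPTION**

For some $\delta>0$, some language in P is not decided, on inputs of length $n$, by circuits of size $2^{\operatorname{polylog}n}$ and depth $O(n^\delta)$.

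This is stronger than P $\ne$ NC. Hypotheses of this kind underlie time-lock puzzles in cryptography [2]. It gives the sharp exponent because a reduction of depth can be applied to its own output. A related amplification is used in [15].

**13 THEOREM**

(Optimality of Algorithm 2) Let Assumption 12 hold and let $c>0$. Then none of the problems (1)–(4) is solved in $(k\ell)^{1-c}$ rounds along any schedule, even with random bits and unlimited preprocessing of the matrix. In particular:

(a) The program (1) is not solved to relative error $1/8$ in $\kappa^{1/2-c}$ rounds.

(b) The augmented Lagrangian (4) is not minimized to relative error $1/8$ in $\alpha^{1/2-c}$ rounds.

(c) None of the problems is solved in $k+\ell$ rounds, or in $\varphi(k)\,\ell^{1-c}$ rounds for any function $\varphi$.

**Proof**

Otherwise 11(c) holds, with some exponent $1-c'$ in $(0,1)$. Apply it $j$ times, for a fixed $j$. The size stays quasipolynomial, and the depth becomes $T^{(1-c')^j}\operatorname{polylog}W$. Every language in P has circuits with $T\le W=n^{O(1)}$. For large $j$ the depth is therefore $O(n^\delta)$, contrary to Assumption 12.

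For (a) and (b), use $\ell_N=3$ and $k_N=\max\{N,32\}$. For (c), use $k_N=\ell_N=\max\{\lceil\sqrt N\rceil,32\}$, and then $k_N=32$ with $\ell_N=\max\{N,3\}$. □

**REMARKS**

(a) The hard instances of (3) have linearly independent constraint gradients and an identity Hessian, and they are strictly complementary by Lemma 5. They thus satisfy the Jacobian nonsingularity conditions of [17]. Theorem 13(c) says that, under Assumption 12, the fast local convergence which these conditions provide cannot be turned into a global bound that is polylogarithmic in $\ell$ and $s$ for fixed $k$.

(b) Raising $\alpha$ reduces the number of multiplier iterations for (3). With equality constraints this is free, since each minimization takes one round. With inequality constraints, Theorems 3 and 13(b) show that the cost of one minimization has exponent $1/2$ in $\alpha$, again under Assumption 12.

(c) A feasible point of (1) whose objective error is at most $\varepsilon\|\bar u\|^2$, with $\varepsilon=1/(128k^2)$, is a 3-bit solution. Hence, under Assumption 12, the exponent in the $\varepsilon^{-1/2}$ bound of accelerated projected gradient methods cannot be lowered either, in the sense of Definition 1.

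(d) The results concern parallel time, not the total number of operations. The hard instances have quasipolynomial dimension, so nothing is asserted about bounds that grow like a power of the dimension, such as the square root bound for interior point methods [21].

The last restriction suggests a further question.

**14 PROPOSAL**

Determine whether Theorem 10 holds with instances of length polynomial in $W$ and $k$. If so, determine the smallest power of the dimension that bounds the number of rounds needed for (1) when $k$ and $2^\ell$ are polynomial in the dimension.
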